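# The Sample Complexity of Maximum Inner Product Search with Few Extreme Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wu and Mozafari solve approximate *Maximum Inner Product Search* (MIPS) over $n$ vectors in dimension $N$ with no preprocessing and $O(n\sqrt{N\ln(1/\delta)}/\epsilon)$ coordinate products. They remark that a data set with few extreme points can be searched faster if its convex hull is computed in advance. We determine how much can be gained when nothing is computed in advance. With $k$ unknown extreme points, $\tilde\Theta(n/\epsilon+k/\epsilon^2)$ coordinate products are necessary and sufficient, whereas every algorithm in their bandit model needs $\Omega(n/\epsilon^2)$ even for $k=2$. When $n$ is large compared with $k/\epsilon$, and under a mild condition on the parameters, the optimal number is
$$\Theta\Big(\frac n\epsilon\sqrt{\ln(k/\delta)\,\ln(1/\delta)}\Big)$$
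until this reaches the cost of unstructured search. The results extend to data that lie only near such a hull.

## Introduction

An instance of MIPS consists of vectors $\mathcal S=\{v_1,\dots,v_n\}\subset[-1,1]^N$ and a query $q\in[-1,1]^N$. Writing $p_i=q^Tv_i/N$, we want an index $i$ that is $\epsilon$-optimal,
$$p_i\ge\max_u p_u-\epsilon ,$$
with probability at least $1-\delta$. Liu, Wu and Mozafari (2019) treat each vector as an arm and each product $v_i^{(j)}q^{(j)}$ as a pull. Put $L=\ln(1/\delta)$. Their bound for the algorithm BoundedME is $O(n\sqrt{NL}/\epsilon)$, the geometric mean of the costs $nN$ of exhaustive search and $nL/\epsilon^2$ of Median Elimination.

**Motivation I: Geometry without Preprocessing.** Remark 1 of that paper proposes a way past this bound. Some extreme point of $\mathcal S$ is always optimal, so one can compute the convex hull and search only its $k$ vertices. Computing the hull means reading the data, which is the cost that the bandit approach was meant to avoid. We ask what few extreme points are worth to an algorithm that does not know which points they are.

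**Motivation II: Unrestricted Lower Bounds.** A MIPS algorithm may choose its coordinates and may use one vector to predict another. Bandit lower bounds do not cover such algorithms on structured data, and we will see that their conclusion fails there.

**Table 1.** Pulls for $k$ extreme points. Here $\Gamma=\ln(1/\epsilon)\ln(1/(\epsilon\delta))$, and $\eta$ is the distance parameter defined later.

| Method | Entries read in advance | Pulls per query, up to constants | Notes |
|---|---|---|---|
| BoundedME | 0 | $n\sqrt{NL}/\epsilon$ | |
| Median Elimination | 0 | $nL/\epsilon^2$ | Optimal in the bandit model |
| Compute the hull first | $nN$ | $kL/\epsilon^2$ | |
| HullME (Theorem 1) | 0 | $n\sqrt{L\ln(n/\delta)}/\epsilon+k\Gamma/\epsilon^2$ | Needs neither $k$ nor $\eta$ |
| Theorem 2 | 0 | $n\sqrt{L\ln(k/(\epsilon\delta))}/\epsilon+k\Gamma/\epsilon^2$ | Exponential computation |
| Lower bound (Theorem 3) | 0 | $n\sqrt{L\ln(k/\delta)}/\epsilon+kL/\epsilon^2$ | For $\epsilon^{-3}\le k\le e^{L/\epsilon^2}$ |

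**Our Approach.** We never identify the extreme points. From $m$ random coordinates we learn to predict each vector by a convex combination of the data, with mean squared error about $(\ln n)/m$. A convex constraint makes all the predictions together as cheap to average as $k$ vectors. The residuals then need about $L\ln n/(m\epsilon^2)$ pulls each, and balancing this against $m$ gives the rate $1/\epsilon$. For the lower bound we construct a polytope with few vertices that contains a large cube of mean-zero vectors, and hide the best vector among random points of that cube.

Our results are as follows.

- We give an algorithm, HullME, that is correct on every input and adapts to the number of extreme points and to noise.
- We prove upper and lower bounds that differ by a factor $O(\ln^2(1/\epsilon))$, independently of $n,N,k$ and $\delta$.
- The bounds match up to a constant when $n\ge(k/\epsilon)\ln^2(1/\epsilon)$ and either $\delta\le\epsilon$ or $k\ge\epsilon^{-3}$.

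The lower bounds also bound running time. The upper bounds count pulls only. Our algorithms do more arithmetic than BoundedME, so their benefit arises when entries are costly to obtain.

## Related Work

### Existing Approaches to MIPS

BanditMIPS (Tiwari et al. 2022) spends about $\min\{N,\Delta_i^{-2}\}$ pulls on a vector with gap $\Delta_i$. LeJeune, Baraniuk and Heckel (2019) prove a lower bound for nearest neighbor algorithms that sample coordinates uniformly. Baharav and Tse (2019) exploit shared samples in the medoid problem, and note that lower bounds of that kind do not capture such correlations. None of these guarantees improves on $n/\epsilon^2$ merely because $k$ is small.

### Existing Approaches to MAB

For independent arms the optimal cost is $\Theta(nL/\epsilon^2)$ (Even-Dar, Mannor and Mansour 2002; Mannor and Tsitsiklis 2004). We use the change-of-measure method of the latter paper, and rapidly shrinking elimination rounds as in Agarwal et al. (2017).

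The closest work on dependent arms is by Saad, Blanchard and Verzelen (2023). They eliminate an arm by comparing it with a better arm or a better convex combination, at a cost governed by the variance of the difference over the squared gap. Suppose that $n-1$ arms coincide and that the last differs from them by a variable of mean $2\epsilon$ and constant variance. Every such comparison then costs order $1/\epsilon^2$, for a total of $n/\epsilon^2$, although $k=2$.

Tolochinsky, Tenzer and Romano (2026) use low-rank predictions as control variates for finite reward lists. Their guarantee assumes a bound on the residual variance. Adaptive matrix completion (Krishnamurthy and Singh 2013) reads at least as many entries per vector as the rank, which here can be $k\gg1/\epsilon^2$.

Several of our tools are known. Fitting control variates by regression is classical; see Leluc, Portier and Segers (2021). Our convex constraint is the relaxation used for separable matrix factorization by Esser et al. (2012) and, in a related form, by Bittorf et al. (2012). We learn over it by exponentiated gradient with projections (Kivinen and Warmuth 1997; Herbster and Warmuth 2001). Lemma 4 is an explicit variant of known inclusions for random sign polytopes (Giannopoulos and Hartzoulaki 2002).

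## MIPS with Few Extreme Points

Let $A\in[-1,1]^{n\times N}$ have entries $A_{ij}=v_i^{(j)}q^{(j)}$. Its row $a_i$ has mean $p_i$. A **pull** reveals one entry of the algorithm's choice. In the Multi-Armed Bandit with Bounded Pulls (MAB-BP) model of Liu, Wu and Mozafari, the algorithm chooses only the row. It receives a uniformly random unseen entry without its position, independently across rows.

We use the normalized norm $\|x\|^2=\frac1N\sum_jx_j^2$ and define
$$\eta_k(A)^2=\min_{1\le|E|\le k}\ \frac1n\sum_{i=1}^n\operatorname{dist}\big(a_i,\operatorname{conv}\{a_u:u\in E\}\big)^2 .$$
Coordinatewise multiplication by $q$ is a linear contraction, so $\eta_k(A)\le\eta_k(\mathcal S)$. In particular, $\eta_k(A)=0$ if $\mathcal S$ has at most $k$ extreme points. Conversely, the all-ones query gives $A=\mathcal S$, so lower bounds for matrices apply to MIPS.

Consider algorithms that return an $\epsilon$-optimal row with probability at least $1-\delta$ on every $A$ with $\eta_k(A)\le\eta$. Let $Q(k,\eta)$ be the least worst-case expected number of pulls that such an algorithm makes on these inputs.

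Throughout, $\epsilon,\delta\le10^{-4}$, and all implied constants are absolute. Statements about $Q$ assume $3\le k\le n$ and $0\le\eta\le1$. Random columns are drawn uniformly with replacement.

## HullME: An Algorithm for Unknown Hulls

### Learning and Using Control Variates

Define the convex set
$$\mathcal K_k=\Big\{\Lambda\in\mathbb R_{\ge0}^{n\times n}:\ \sum_u\Lambda_{iu}=1\text{ for all }i,\quad\sum_u\max_i\Lambda_{iu}\le k\Big\}.$$
The **residual** of row $i$ under $\Lambda$ is $r_i=a_i-\sum_u\Lambda_{iu}a_u$. Put $F(\Lambda)=\frac1n\sum_i\|r_i\|^2$. A row-stochastic matrix with at most $k$ nonzero columns lies in $\mathcal K_k$, so some $\Lambda^*\in\mathcal K_k$ has $F(\Lambda^*)=\eta_k(A)^2$. All proofs are in the appendix.

**Lemma 1.** *From $m$ random columns of $A$ one can compute $\Lambda^{(k)}\in\mathcal K_k$ such that, with probability at least $1-2\delta$,*
$$F(\Lambda^{(k)})\le16\,\eta_k(A)^2+\frac{40\ln(n/\delta)}m .$$

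The learned matrix may put weight on all $n$ rows. The next lemma shows that it costs only as much to use as $k$ rows would.

**Lemma 2.** *Let $\Lambda\in\mathcal K_k$, let $0<\alpha\le\min\{1,\sigma^2\}$ and $0<\beta\le1/2$, and let $\mathcal C$ be a set of rows. With*
$$O\big((|\mathcal C|\sigma^2+k)\ln(1/\beta)/\alpha^2\big)$$
*pulls one can compute estimates $\hat p_i$ such that $\mathbb P[|\hat p_i-p_i|>\alpha]\le\beta$ for each $i\in\mathcal C$ with $\|r_i\|^2\le\sigma^2$.*

### The HullME Algorithm

Let $R$ be the least positive integer with $\delta^{2^R}\le\epsilon$. Set $\theta_0=1$ and, for $1\le l\le R$,
$$\theta_l=\delta^{2^l},\qquad\beta_l=2^{-l}\delta\theta_l,\qquad\alpha_l=\epsilon\,2^{-\min\{l,R-l\}/4}.$$
The last step below uses Median Elimination. Among $s$ arms with bounded rewards, it finds an $\epsilon$-optimal one with probability at least $1-\delta$ in $O(sL/\epsilon^2)$ pulls (Even-Dar, Mannor and Mansour 2002).

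**Algorithm 1: HullME**

1. Set $\ell=\ln(n/\delta)$ and $m=\lceil\sqrt{L\ell}/\epsilon\rceil$. Pull $m$ random columns in full. From them compute $\Lambda^{(k)}$ for every $k\le n$.
2. Pull $m$ fresh random columns in full. Let $s_i^{(k)}$ be the mean square, on these columns, of the residual of row $i$ under $\Lambda^{(k)}$. Set $w_i^{(k)}=2s_i^{(k)}+16\ell/m$.
3. Choose $\hat k$ to minimize $L\sum_iw_i^{(k)}+k\Gamma$. Set $\Lambda=\Lambda^{(\hat k)}$ and $w_i=w_i^{(\hat k)}$.
4. Round $\min\{w_i,4\}$ up to a number $\sigma_i^2\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$. Rows with the same $\sigma_i^2$ form a class.
5. For each class $\mathcal C$ and for $l=1,\dots,R$, apply Lemma 2 with parameters $(\alpha_l,\beta_l)$ to the remaining rows of $\mathcal C$. Keep the $\lceil\theta_l|\mathcal C|\rceil$ rows with the largest estimates, where $|\mathcal C|$ is the original class size.
6. Run Median Elimination on all remaining rows.

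**Theorem 1.** *Run HullME with parameters $\epsilon/27$ and $\delta/4$. On every input it returns an $\epsilon$-optimal row with probability at least $1-\delta$. With probability at least $1-\delta$, its number of pulls is*
$$O\Big(\frac n\epsilon\sqrt{L\ln(n/\delta)}+\min_{k}\frac{n\,\eta_k(A)^2L+k\Gamma}{\epsilon^2}\Big).$$
*The same holds for finding an $\epsilon$-optimal row within a prescribed subset of the rows.*

The computation consists of polynomially many convex programs with $O(n^2)$ variables. With unrestricted computation, the factor $\ln n$ can be removed.

**Theorem 2.**
$$Q(k,\eta)=O\Big(\frac n\epsilon\sqrt{L\ln\frac k{\epsilon\delta}}+\frac{n\eta^2L+k\Gamma}{\epsilon^2}\Big).$$

**Remark 1.** Run steps 1–4 with $\delta/n$ in place of $\delta$, and apply Lemma 2 once to each class with $(\alpha,\beta)=(\epsilon,\delta/n)$. With probability $1-O(\delta)$, this estimates all $n$ inner products within $\epsilon$ using $\tilde O(n/\epsilon+(k+n\eta_k^2)/\epsilon^2)$ pulls. That bound therefore also covers top-$K$ search for every $K$.

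## Lower Bounds

We now assume $N\ge L/\epsilon^2$. This is the range in which the bound for BoundedME is at most $nN$.

### Adversarial Datasets

For $d\le N$, we regard a vector in $\mathbb R^d$ as a row of length $N$ by repeating each coordinate $\lfloor N/d\rfloor$ times and padding with zeros. This map is linear, does not increase the normalized norm, and multiplies the mean by a factor in $(1/2,1]$. Call a vector **balanced** if its mean is zero.

**Lemma 3.** *Let $\sqrt\epsilon\le\sigma\le1$, and let $d$ be even with*
$$\sigma/\epsilon\le d\le L\sigma^2/(128\epsilon^2).$$
*Designate $r\ge2$ rows as free, and fill the other rows with fixed balanced vectors. Consider the inputs whose free rows lie in $\{\pm\sigma\}^d$ and are balanced with at most one exception. Any algorithm that is $(\epsilon,\delta)$-correct on all these inputs makes at least $rd/16$ pulls in expectation on one of them.*

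To apply this with $r$ close to $n$, we must enclose all possible balanced rows in a polytope with few vertices. Those vertices must themselves be balanced, or one of them could be the answer.

**Lemma 4.** *Let $b,h\ge1$ be integers, $d=bh$ and $\sigma=1/(4\sqrt h)$. There are at most $8h^22^b$ balanced vectors in $[-1,1]^d$ whose convex hull contains every balanced vector in $[-\sigma,\sigma]^d$.*

### Optimality of the Upper Bounds

**Theorem 3.** *We have*
$$Q(k,\eta)=\Omega\Big(\frac{nL}\epsilon+\frac{(k+n\eta^2)L}{\epsilon^2}\Big).$$
*If $k\ge\epsilon^{-3}$, we also have*
$$Q(k,\eta)\ge Q(k,0)=\Omega\Big(n\min\Big\{\frac{\sqrt{L\ln k}}\epsilon,\ \frac L{\epsilon^2}\Big\}\Big).$$

**Corollary 1.** *Theorems 2 and 3, together with Median Elimination, determine $Q(k,\eta)$ within a factor $O(\ln^2(1/\epsilon))$. If $n\ge(k/\epsilon)\ln^2(1/\epsilon)$, and either $\delta\le\epsilon$ or $k\ge\epsilon^{-3}$, then*
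$$Q(k,\eta)=\Theta\Big(n\min\Big\{\frac{\sqrt{L\ln(k/\delta)}}\epsilon+\frac{\eta^2L}{\epsilon^2},\ \frac L{\epsilon^2}\Big\}\Big).$$

The leading term has the form of the bound for BoundedME, with $\ln(k/\delta)$ in place of $N$. Noise of size $\eta\le\sqrt\epsilon$ does not change its order. No algorithm in the original bandit model can obtain this gain.

**Corollary 2.** *In the MAB-BP model, $\Omega(nL/\epsilon^2)$ expected pulls are necessary even under the promise that $A$ has at most two distinct rows.*

## Conclusion

Few extreme points reduce the cost of MIPS without preprocessing from about $1/\epsilon^2$ to about $\sqrt{\ln k}/\epsilon$ pulls per vector. In the range of Corollary 1, no further reduction is possible. Outside that range we leave a gap of at most $O(\ln^2(1/\epsilon))$. We also leave open whether Theorem 2 can be achieved with polynomial computation when $n$ is superpolynomial in $k/(\epsilon\delta)$.

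## A. Detailed Proofs

We use a standard multiplicative bound. Let $Z_1,\dots,Z_m\in[0,4]$ be adapted, with conditional means $\mu_t$. Each of the following holds with probability at least $1-\beta$:
$$\sum_t\mu_t\le2\sum_tZ_t+8\ln\frac1\beta,\qquad\sum_tZ_t\le2\sum_t\mu_t+4\ln\frac1\beta. \tag{1}$$
Indeed, by convexity the conditional expectations of $e^{-Z_t/4}$ and $e^{Z_t/4}$ are at most $e^{-\mu_t/8}$ and $e^{\mu_t/2}$. Markov's inequality for the two resulting supermartingales gives (1).

**Proof of Lemma 1.** Let $x^1,\dots,x^m\in[-1,1]^n$ be the sampled columns. Write $\Lambda_i$ for row $i$ of $\Lambda$, and set
$$f_t(\Lambda)=\frac1n\sum_i(x_i^t-\Lambda_i\cdot x^t)^2\in[0,4],\qquad D(\Lambda\|\Lambda')=\frac1n\sum_i\mathrm{KL}(\Lambda_i\|\Lambda_i').$$
Start from the matrix $\Lambda^1\in\mathcal K_k$ with all entries $1/n$. At step $t$, put $e_i=x_i^t-\Lambda_i^t\cdot x^t$ and
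$$\tilde\Lambda_{iu}=\Lambda^t_{iu}\exp(e_ix_u^t)/z_i,$$
where $z_i$ normalizes row $i$. Let $\Lambda^{t+1}$ minimize $D(\cdot\|\tilde\Lambda)$ over $\mathcal K_k$. Output $\Lambda^{(k)}=\frac1m\sum_{t=1}^m\Lambda^t$.

Hoeffding's lemma gives $\ln z_i\le e_i\,\Lambda_i^t\cdot x^t+e_i^2/2$. With $e_i^*=x_i^t-\Lambda_i^*\cdot x^t$, it follows that
$$\begin{aligned}
\mathrm{KL}(\Lambda_i^*\|\Lambda_i^t)-\mathrm{KL}(\Lambda_i^*\|\tilde\Lambda_i)&=e_i\,\Lambda_i^*\cdot x^t-\ln z_i\\
&\ge e_i(e_i-e_i^*)-e_i^2/2\ \ge\ e_i^2/4-(e_i^*)^2 .
\end{aligned}$$
Since $\mathcal K_k$ is closed and convex and contains $\Lambda^*$, the Pythagorean inequality for relative entropy (Csiszár 1975) gives $D(\Lambda^*\|\Lambda^{t+1})\le D(\Lambda^*\|\tilde\Lambda)$. Average over $i$, sum over $t$, and use $D(\Lambda^*\|\Lambda^1)\le\ln n$ to obtain
$$\sum_tf_t(\Lambda^t)\le4\ln n+4\sum_tf_t(\Lambda^*).$$
The conditional means of $f_t(\Lambda^t)$ and $f_t(\Lambda^*)$ are $F(\Lambda^t)$ and $\eta_k(A)^2$. By the two parts of (1), with probability at least $1-2\delta$,
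$$\sum_tF(\Lambda^t)\le16m\,\eta_k(A)^2+8\ln n+40L.$$
Convexity of $F$ finishes the proof. ∎

**Proof of Lemma 2.** Draw a multiset $J$ of $O(\sigma^2\ln(1/\beta)/\alpha^2)$ random columns, and pull the rows of $\mathcal C$ on $J$. For any row $u$, let $p_u^J$ be its mean on $J$. Then
$$p_i=p_i^J+\sum_u\Lambda_{iu}(p_u-p_u^J)+\big(\operatorname{mean}(r_i)-\operatorname{mean}_J(r_i)\big). \tag{2}$$
The first term is known. The entries of $r_i$ lie in $[-2,2]$, and $1/\alpha\le\sigma^2/\alpha^2$. If $\|r_i\|^2\le\sigma^2$, Bernstein's inequality therefore bounds the last term by $\alpha/2$ in absolute value, except with probability $\beta/2$.

To estimate the middle term, condition on $J$. Put $y_u=\max_i\Lambda_{iu}$ and $Y=\sum_uy_u\le k$. Draw $u$ with probability $y_u/Y$, draw $j$ uniformly from all columns, and draw $j'$ uniformly from $J$. Two pulls determine
$$Z_i=\frac{Y\Lambda_{iu}}{y_u}(A_{uj}-A_{uj'})$$
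for every $i$ at once. Its expectation is the middle term of (2). Moreover,
$$|Z_i|\le2k,\qquad\mathbb EZ_i^2\le4Y\sum_{u:\,y_u>0}\frac{\Lambda_{iu}^2}{y_u}\le4k.$$
By Bernstein's inequality, the average of $O(k\ln(1/\beta)/\alpha^2)$ independent draws is accurate within $\alpha/2$, except with probability $\beta/2$. Adding it to $p_i^J$ gives $\hat p_i$. ∎

**Proof of Theorem 1.** We analyze the algorithm with parameters $\epsilon,\delta$ and rescale at the end. If the answer must come from a prescribed subset, only that subset is divided into classes in step 4. The proof is otherwise the same.

*Correctness.* Apply the first part of (1) to the columns of step 2 with $\beta=\delta/n^2$. With probability at least $1-\delta$, every $w_i^{(k)}$ bounds the squared norm of the corresponding residual. Condition on an outcome of steps 1 and 2 with this property. Since also $\|r_i\|^2\le4$, we have $\|r_i\|^2\le\sigma_i^2$ for all $i$.

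Consider the class $\mathcal C$ containing a best row. Suppose that round $l$ lowers the best remaining mean in $\mathcal C$ by more than $2\alpha_l$. Then either the best remaining row was underestimated by more than $\alpha_l$, or all $\lceil\theta_l|\mathcal C|\rceil$ retained rows were overestimated by more than $\alpha_l$. By Lemma 2 and Markov's inequality, this has probability at most
$$\beta_l+\beta_l/\theta_l\le2^{1-l}\delta.$$
No independence between rows is needed. Since $\sum_l2\alpha_l\le26\epsilon$, the output of step 6 is $27\epsilon$-optimal, with total failure probability at most $4\delta$.

*Cost of steps 5 and 6.* A class with parameter $\sigma^2\le8$ enters round $l$ with at most $\theta_{l-1}|\mathcal C|+1$ rows. Also $\ln(1/\beta_l)=O(2^lL)$. Up to a constant, its cost is therefore at most
$$\frac{|\mathcal C|\sigma^2L}{\epsilon^2}\sum_{l=1}^R\theta_{l-1}2^{3l/2}+\frac{\hat kL}{\epsilon^2}\sum_{l=1}^R2^l\,2^{(R-l)/2}.$$
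The first sum is $O(1)$. The second is $O(2^R)$, and $2^RL\le2\ln(1/(\epsilon\delta))$ by the choice of $R$.

There are $O(\ln(1/\epsilon))$ classes, and $\sigma_i^2\le2w_i+\epsilon$. At most $\epsilon n+O(\ln(1/\epsilon))$ rows reach step 6. Thus steps 5 and 6 together cost
$$O\Big(\frac{nL}\epsilon+\frac{L\sum_iw_i+\hat k\Gamma}{\epsilon^2}\Big). \tag{3}$$

*Total cost.* Fix a value of $k$ attaining the minimum in the theorem. Apply Lemma 1, and apply the second part of (1) to the squared residuals of step 2, averaged over the rows. With probability at least $1-3\delta$,
$$\frac1n\sum_iw_i^{(k)}\le4F(\Lambda^{(k)})+\frac{24\ell}m=O\Big(\eta_k(A)^2+\frac\ell m\Big).$$
By step 3, the expression in (3) is no larger than its value at this $k$. Steps 1 and 2 use $2nm$ pulls, and both $nm$ and $nL\ell/(m\epsilon^2)$ are $O(n\sqrt{L\ell}/\epsilon)$. Rescaling $\epsilon$ and $\delta$ changes only constants. ∎

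**Proof of Theorem 2.** It suffices to achieve error $O(\epsilon)$ with failure probability $O(\delta)$. Put $B=k/(\epsilon\delta)$. If $n\le B^9$, then $\ln(n/\delta)=O(\ln B)$. In this case run HullME, and stop with an arbitrary answer if it exceeds the bound of Theorem 1 for the given $k$ and $\eta$.

Suppose $n>B^9$. We will learn $k$ artificial vertices from a sample of rows and use them to split the problem into small groups.

*Subsampling.* Put $n_0=\lceil B^3\rceil$. Draw $n_0$ random columns, and let $A'$ be the resulting matrix, which we do not yet pull. Distances between its rows use the norm normalized by $n_0$. Independently, partition the rows uniformly at random into groups of prescribed sizes between $n_0$ and $2n_0$. Let $G$ be the group containing a fixed best row $i^*$.

We have $n_0\epsilon^2\ge B$. By Hoeffding's inequality, both of the following hold except with probability $2\delta$:

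- Every row of $G$ has means in $A$ and $A'$ that differ by at most $\epsilon$.
- $\eta_k(A')^2\le\eta^2+\epsilon$.

For the second claim, apply the inequality to the variables $f_t(\Lambda^*)$ from the proof of Lemma 1, where $\Lambda^*$ has at most $k$ nonzero columns.

*Learning vertices.* Let $\mathcal U$ be the set of $k$-tuples of vectors in $(\epsilon\mathbb Z\cap[-1,1])^{n_0}$. Then $\ln|\mathcal U|=O(B^4)$. For $U\in\mathcal U$, put
$$g_U(i)=\operatorname{dist}(a_i',\operatorname{conv}U)^2\in[0,4].$$
Rounding vertices to the grid increases each distance by at most $\epsilon$, and hence each squared distance by at most $5\epsilon$. So some $U$ has average $g_U$ at most $\eta^2+6\epsilon$.

Pull $O((\ln|\mathcal U|+L)/\epsilon^2)=O(B^6)$ independent random rows of $A'$ in full. This costs $O(B^9)=O(n)$ pulls. Choose $U$ to minimize the sample average of $g_U$. By Hoeffding's inequality and a union bound over $\mathcal U$, its average over all rows is at most $\eta^2+8\epsilon$, except with probability $\delta$.

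*Searching the groups.* The pair $(A',U)$ is independent of the partition. Given its size, $G\setminus\{i^*\}$ is a uniform subset of the other rows. Hoeffding's inequality for sampling without replacement shows that the average of $g_U$ over $G$ is at most $\eta^2+11\epsilon$, except with probability $\delta$. Here $i^*$ contributes at most $4/n_0\le\epsilon$.

Append the $k$ known vectors of $U$ to each group of rows of $A'$. The matrix obtained from $G$ has at most $3n_0$ rows and satisfies $\eta_k^2\le\eta^2+11\epsilon$. Run HullME on each augmented group, allowing only original rows as answers. Stop each run with an arbitrary original row if it exceeds the corresponding bound of Theorem 1. Since $k\Gamma/\epsilon^2\le B^3\le n_0$, each run costs
$$O\big(n_0\sqrt{L\ln B}/\epsilon+n_0\eta^2L/\epsilon^2\big).$$
Except with probability $O(\delta)$, the winner of $G$ is $3\epsilon$-optimal in $A$. The other runs need not succeed.

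Finally, run Median Elimination in $A$ on the at most $n/n_0$ winners, at cost $O(n)$. Summing the costs proves the theorem. ∎

**Proof of Lemma 3.** Under $P_0$, let the free rows be independent uniform balanced vectors in $\{\pm\sigma\}^d$. Suppose that the expected number of pulls is less than $rd/16$.

For a free row $i$, let $G_i$ be the event that the algorithm stops, has pulled row $i$ at most $d/4$ times, and does not output $i$. By Markov's inequality,
$$\sum_iP_0(G_i^c)\le1+r/4\le3r/4.$$
Fix $i$ with $P_0(G_i)\ge1/4$.

Under $P_i$, let row $i$ instead be uniform among vectors with $d/2+g$ positive coordinates, where $g=\lceil\epsilon d/\sigma\rceil$. As a row of length $N$, it has mean greater than $\epsilon$. It is therefore the only correct answer, and $P_i(G_i)\le\delta$. Put $\gamma=g/d$, so that $\gamma\le2\epsilon/\sigma\le1/50$.

By exchangeability, we may answer successive pulls of new coordinates of row $i$ from a uniformly shuffled list of its $d$ entries. The event $G_i$ depends only on the first $\lfloor d/4\rfloor$ list entries and on independent variables with the same law under $P_0$ and $P_i$.

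After $t\le d/4$ entries, the probability of a positive next entry under $P_0$ is some $\rho\in[1/3,2/3]$. Under $P_i$ it is $\rho'=\rho+g/(d-t)\le5/6$. The relative entropy of this step is at most
$$\frac{(\rho'-\rho)^2}{\rho'(1-\rho')}\le\frac{(4\gamma/3)^2}{5/36}\le13\gamma^2.$$
By the chain rule, the total relative entropy is at most $13\epsilon^2d/\sigma^2\le13L/128<L/8$. By data processing, it is at least
$$P_0(G_i)\ln\frac1{P_i(G_i)}-\ln2\ \ge\ \frac L4-\ln2\ \ge\ \frac L8 .$$
This is a contradiction. ∎

**Proof of Lemma 4.** There is a multiset $\mathcal F\subset\{\pm1\}^h$ of size at most $8h^2$ whose uniform element $f$ has unbiased, four-wise independent coordinates (Alon, Babai and Itai 1986). In this proof, $|\cdot|_1$ and $|\cdot|_2$ are unnormalized norms.

For $w\in\mathbb R^h$, the variable $X=\langle w,f\rangle$ satisfies $\mathbb EX^2=|w|_2^2$ and $\mathbb EX^4\le3|w|_2^4$. Hölder's inequality gives
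$$\mathbb E|X|\ge|w|_2/\sqrt3\ge|w|_1/\sqrt{3h}\ge2\sigma|w|_1 .$$
Let $V=\{(s_1f,\dots,s_bf):f\in\mathcal F,\ s\in\{\pm1\}^b\}$. For every $w=(w_1,\dots,w_b)\in\mathbb R^{bh}$,
$$\max_{v\in V}\langle w,v\rangle=\max_{f\in\mathcal F}\sum_{t=1}^b|\langle w_t,f\rangle|\ge2\sigma|w|_1 .$$
Comparing support functions shows that $\operatorname{conv}V\supseteq[-2\sigma,2\sigma]^d$.

Now apply the linear map $x\mapsto(x-\operatorname{mean}(x)\mathbf 1)/2$. It sends $V$ to balanced vectors in $[-1,1]^d$, and it sends $2x$ to $x$ whenever $x$ is balanced. The image of $V$ is the required set. ∎

**Proof of Theorem 3.** We prove each term separately.

*The term $nL/\epsilon$.* Put $t=L/(16\epsilon)\le N/2$. Suppose that the algorithm makes fewer than $nt/4$ expected pulls on the zero matrix. As in Lemma 3, there is a row $i$ that, with probability at least $1/4$, is pulled at most $t$ times and is not output.

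Place $\lfloor\epsilon N\rfloor+1\le2\epsilon N$ ones at random positions of row $i$. The new matrix has two distinct rows, and $i$ is its only correct answer. Any fixed set of at most $t$ positions misses all the ones with probability at least $(1-4\epsilon)^t\ge e^{-8\epsilon t}=\sqrt\delta$. The algorithm thus errs with probability at least $\sqrt\delta/4>\delta$, a contradiction.

*The terms $kL/\epsilon^2$ and $n\eta^2L/\epsilon^2$.* For $\sqrt\epsilon\le\sigma\le1$, let $d$ be the largest even integer not exceeding $L\sigma^2/(128\epsilon^2)$. Since $\sigma/\epsilon\ge100$ and $L\ge9$, Lemma 3 applies and gives $\Omega(r\sigma^2L/\epsilon^2)$.

For the first term, take $\sigma=1$ and $r=k-1$, and set all other rows to zero. There are then at most $k$ distinct rows.

For the second, we may assume $\eta\ge\sqrt\epsilon$, since otherwise the term is at most $nL/\epsilon$. Take $\sigma=\eta$, $r=n-1$ and one zero row. Every row is within distance $\eta$ of the zero row.

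*The term involving $\ln k$.* Let $k\ge\epsilon^{-3}$ and $\kappa=\min\{\ln k,L/\epsilon^2\}$. We must prove the bound $\Omega(n\sqrt{L\kappa}/\epsilon)$. If $k>n/2$, it follows from the term $kL/\epsilon^2$. If $\kappa<10^6L$, it follows from the term $nL/\epsilon$. Otherwise set
$$b=2\Big\lfloor\frac\kappa{5000}\Big\rfloor,\qquad h=\Big\lfloor\frac{\sqrt{L/b}}{50\epsilon}\Big\rfloor,\qquad d=bh,\qquad\sigma=\frac1{4\sqrt h}.$$
Then $200L\le\kappa/5000\le b\le\kappa/2500$. Hence $1\le h\le1/(50\epsilon)$ and $\sigma\ge\sqrt\epsilon$. The integer $d$ is even, and
$$d\ge\frac{\sqrt{Lb}}{100\epsilon}\ge\frac1\epsilon\ge\frac\sigma\epsilon,\qquad d\le\frac L{2500h\epsilon^2}\le\frac{L\sigma^2}{128\epsilon^2}.$$
The number of vectors supplied by Lemma 4 is at most
$$8h^22^b\le\frac8{2500}\,\epsilon^{-2}k^{1/2500}\le k-1 .$$
Use them as the fixed rows in Lemma 3, leaving $r\ge n/2$ free rows. Their hull contains every balanced free row. Counting the one possible exceptional row, every input therefore has at most $k$ extreme points. Lemma 3 gives
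$$Q(k,0)\ge nd/32=\Omega(n\sqrt{L\kappa}/\epsilon).\qquad∎$$

**Proof of Corollary 1.** Median Elimination gives $Q=O(nL/\epsilon^2)$. Also $\Gamma\le2L\ln^2(1/\epsilon)$. Thus $k\Gamma/\epsilon^2$ is within a factor $O(\ln^2(1/\epsilon))$ of the lower bound $kL/\epsilon^2$. It is $O(nL/\epsilon)$ when $n\ge(k/\epsilon)\ln^2(1/\epsilon)$. The terms involving $\eta$ in Theorems 2 and 3 agree.

It remains to compare the first term of Theorem 2 with Theorem 3. If $k\ge\epsilon^{-3}$, then
$$\sqrt{L\ln(k/(\epsilon\delta))}=\Theta\big(\sqrt{L\ln(k/\delta)}\big)=\Theta\big(L+\sqrt{L\ln k}\big),$$
which matches after taking the minimum with $nL/\epsilon^2$.

If $k<\epsilon^{-3}$, the left side is at most $\sqrt{L(L+4\ln(1/\epsilon))}$. This is always $O(L\sqrt{\ln(1/\epsilon)})$, and it is $O(L)$ when $\delta\le\epsilon$. Comparison with the lower bound $nL/\epsilon$ proves both claims. ∎

**Proof of Corollary 2.** An MAB-BP algorithm can be simulated by pulling each row in an independent random order. The distribution of its behavior is unchanged when the entries of each row are sorted.

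Take the inputs of Lemma 3 with $\sigma=1$, $r=n$ and $d$ maximal. After sorting, each has at most two distinct rows. An algorithm that is correct under the promise is therefore correct on all these inputs, with the same expected cost as on their sorted versions. Lemma 3 gives $\Omega(nL/\epsilon^2)$. ∎
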